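# Minimax rates along Pareto manifolds: How much can they vary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a Pareto set means solving one estimation problem for each weight vector, and these problems need not be equally hard. Wegel et al. (2025a) bound their minimax risk from below under an identifiability assumption and ask for lower bounds without it. We answer this question for well-conditioned quadratic objectives. In every statistical model, the logarithm of the minimax risk extends to a plurisubharmonic function on an explicit domain of complex weights. Conversely, every nonpositive plurisubharmonic function on that domain is the profile of rate exponents of a sequence of Gaussian regression models. This yields a lower bound without identifiability whose exponent, the reciprocal of a harmonic measure, cannot be improved. As an application, we determine the semi-supervised minimax exponent at every weight when part of the Pareto set is approximately sparse.

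## 1 INTRODUCTION

A model that serves several populations must usually compromise between them. The optimal compromises minimize weighted sums $\sum_k\lambda_k\mathcal L_k$ of the population risks, and *multi-objective learning* estimates these minimizers $\vartheta_\lambda$ from data. Each weight vector $\lambda$ has its own minimax risk $M_\lambda$.

Wegel et al. (2025a) propose to estimate the parameters of the objectives first and to optimize afterwards. For strongly convex objectives, this two-stage method gives $M_\lambda\lesssim\delta$, where $\delta$ is the minimax risk of the hardest parameter. They show that the method is optimal under two conditions: each parameter is identifiable from the gradient of its objective at a single point, and one weighted objective dominates the others in difficulty.

Identifiability already fails in linear regression with unknown covariances, because the gradient $2\Sigma_k(\vartheta-\beta_k)$ does not determine $(\beta_k,\Sigma_k)$. Lower bounds beyond identifiability are left open in that work. Without the assumption, it is not even clear that hardness at one weight says anything about another. We therefore ask:

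> *Which functions of the weights can be the minimax rate of a multi-objective problem?*

Our contributions are as follows.

- We show that $\log M_\lambda$ is always plurisubharmonic in complexified weights, and derive lower bounds that need neither identifiability nor dominance. In particular, if the two-stage rate $\delta$ is optimal at one weight, it is optimal at most weights (Section 4.1).
- We show that plurisubharmonicity is the only constraint on rate exponents, so the exponent of our lower bound is sharp. For instance, the individual minimizers can have rate $n^{-1/4}$ while all balanced trade-offs have rate $n^{-1/2}$ (Section 4.2).
- We find the minimax exponent when the Pareto points in a region of weights lie in an $\ell_q$-ball. It has a phase transition along the Pareto set, and the amount of unlabeled data needed has no polynomial dependence on the dimension. The optimal estimator imposes stationarity at complex weights (Section 4.3).

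## 2 SETTING AND NOTATION

Fix $K\ge2$ and $\kappa>1$. Constants may depend on both, but never on the dimension or the sample sizes. Let $\Delta\subset\mathbb R^K$ be the simplex. A *region* is a compact convex subset of $\Delta$ with nonempty interior relative to $\Delta$.

Let $\Theta_d$ be the set of tuples $\theta=(\beta_k,\Sigma_k)_{k\le K}$ with $\|\beta_k\|_2\le1$ and $I_d\preceq\Sigma_k\preceq\kappa I_d$. Up to additive constants, the objectives are $\mathcal L_k(\vartheta)=\|\Sigma_k^{1/2}(\vartheta-\beta_k)\|_2^2$. Linear scalarization gives the *Pareto map*

$$\vartheta_\lambda=\Sigma(\lambda)^{-1}g(\lambda),\qquad \Sigma(\lambda)=\sum_k\lambda_k\Sigma_k,\qquad g(\lambda)=\sum_k\lambda_k\Sigma_k\beta_k.\tag{1}$$

A *model* $\mathcal P$ is any family of laws for a dataset, together with a map $\theta:\mathcal P\to\Theta_d$. We set

$$M_\lambda=\inf_{\hat\vartheta}\sup_{\mathcal P}\mathbb E\|\hat\vartheta-\vartheta_\lambda\|_2,\qquad 
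\delta=\max_k\inf_{\hat\beta_k,\hat\Sigma_k}\sup_{\mathcal P}\mathbb E\big[\|\hat\beta_k-\beta_k\|_2+\|\hat\Sigma_k-\Sigma_k\|_{\rm op}\big].$$

**Example 1 (Gaussian regression).** The parameter ranges over a given subset of $\Theta_d$. For each $k$ we observe $n$ pairs $(X,Y)$, where $X\sim\mathcal N(0,\Sigma_k)$ and $Y\mid X\sim\mathcal N(\langle X,\beta_k\rangle,1)$, and $N$ unlabeled copies of $X$. All observations are independent.

**Example 2 (A partly sparse Pareto set).** For a region $E$ and $q\in(0,1]$, let $\mathcal P_q(E)$ be the Gaussian regression model consisting of all $\theta\in\Theta_d$ with $\|\vartheta_\lambda\|_q\le1$ for every $\lambda\in E$. No further structure is imposed on $\beta_k$ or $\Sigma_k$.

## 3 COMPLEX WEIGHTS

We identify $\{z\in\mathbb C^K:\sum_kz_k=1\}$ with $\mathbb C^{K-1}$ through the first $K-1$ coordinates. Writing $z\cdot a=\sum_kz_ka_k$, define

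$$\mu(z)=\min_{a\in[1,\kappa]^K}|z\cdot a|,\qquad\Omega=\{z:\mu(z)>0\}.$$

The set $\Omega$ is open and contains $\Delta$. For a unit vector $x\in\mathbb C^d$, we have $x^*\Sigma(z)x=z\cdot a$ with $a_k=x^*\Sigma_kx\in[1,\kappa]$. Hence

$$|x^*\Sigma(z)x|\ge\mu(z),\qquad\|\Sigma(z)^{-1}\|_{\rm op}\le1/\mu(z).\tag{2}$$

Thus (1) defines a holomorphic map $z\mapsto\vartheta_z$ on $\Omega$, bounded on compact sets uniformly in $\theta$ and $d$. Allowing complex-valued estimators defines $M_z$ on $\Omega$. This does not change $M_\lambda$ on $\Delta$, since one can take real parts.

A function is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic along complex lines. We allow the constant $-\infty$. The influence of a region on another weight is measured by a standard quantity from pluripotential theory (Klimek, 1991).

**Definition 1 (Harmonic measure).** For a region $E$, let

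$$\omega_E(z)=\inf\{-u(z):u\text{ psh on }\Omega,\ u\le0,\ u\le-1\text{ on }E\}.$$

By Lemma 1 in Appendix B, $-\omega_E$ is psh, $\omega_E=1$ on $E$, and $0<\omega_E<1$ on $\Delta\setminus E$.

**Two objectives.** Put $x=z_2-z_1$ and $R=(\kappa+1)/(\kappa-1)$. Then $\Omega$ is the plane slit along $(-\infty,-R]\cup[R,\infty)$, and $\omega_E(x)$ is the probability that Brownian motion from $x$ reaches $E$ before the slits. For $E=[x_1,x_2]$ and $x_2\le x\le1$, the Schwarz–Christoffel map of the upper half-plane onto a rectangle gives

$$\omega_E(x)=\frac{\int_x^R\psi(t)\,dt}{\int_{x_2}^R\psi(t)\,dt},\qquad\psi(t)=\big[(t-x_1)(t-x_2)(R^2-t^2)\big]^{-1/2}.$$

If $E=[-x_2,x_2]$, the substitution $t\mapsto x_2R/t$ shows that this ratio equals $1/2$ at $x=\sqrt{x_2R}$. In particular,

$$\kappa=3,\quad E=\{\tfrac14\le\lambda_1\le\tfrac34\}\quad\Longrightarrow\quad\omega_E=\tfrac12\text{ at both vertices.}\tag{3}$$

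## 4 THEORETICAL GUARANTEES

We first state the general lower bound, then show that it is tight, and finally apply it to Example 2. The proofs are in Appendix B.

### 4.1 A lower bound without identifiability

**Theorem 1.** *In every model, $z\mapsto\log M_z$ is psh on $\Omega$, and $M_z\le C_L\delta$ on each compact $L\subset\Omega$. If $\delta>0$, the following bounds hold.*

1. *For every region $E$, every $\lambda^\circ\in\Delta$ and every $0<t<\omega_E(\lambda^\circ)$,*
$$\max_{\lambda\in E}M_\lambda\ \ge\ c\,\delta\,(M_{\lambda^\circ}/\delta)^{1/t},\qquad c=c(E,\lambda^\circ,t)>0.\tag{4}$$
2. *Suppose $\max_\Delta M_\lambda\ge\rho\delta$ with $\rho\in(0,1]$, and let $\eta\in(0,1/2]$. Then, on all but a fraction $\eta$ of the simplex,*
$$M_\lambda\ \ge\ \eta^{\,C\log(e/\rho)}\,\delta.$$

*None of the constants depends on the model.*

Part 2 turns a matching lower bound at one weight into a matching lower bound at most weights. For example, Proposition 5 of Wegel et al. (2025a) gives $M_\lambda\gtrsim\sqrt{d/(n+N)}$ at the single weight $(1/2,1/2)$. After rescaling, their model has $\kappa=3$ and $\delta\lesssim\sqrt{d/(n+N)}$. Their bound therefore holds on all but a fraction $\eta$ of the simplex, at the cost of a factor $\eta^C$. Some exceptional set is necessary, since in that model the risk vanishes at the vertices.

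Strong convexity and smoothness alone cannot give such a theorem. In one dimension, take $\mathcal L_1=\vartheta^2/2+\theta\chi(\vartheta)$ and $\mathcal L_2=(\vartheta-1)^2/2$. Here $|\theta|\le1$, and $\chi$ is smooth and supported in $(-\eta,\eta)$, with $\chi'(0)\ne0$ and $|\chi''|\le1/2$. If $\theta$ is observed in Gaussian noise of variance $1/n$, the risk is of order $n^{-1/2}$ at $\lambda_2=0$. For $\lambda_2\ge\eta$, however, $\vartheta_\lambda=\lambda_2$ and the risk is zero.

### 4.2 Tightness and a characterization of all rate profiles

**Theorem 2.** *Let $\alpha\ge0$.*

1. *If models $\mathcal P_n$ satisfy $\delta\le n^{-\alpha+o(1)}$, there is a psh function $u\le-\alpha$ on $\Omega$ with*
$$\limsup_{n\to\infty}\frac{\log M_\lambda(\mathcal P_n)}{\log n}=u(\lambda)\quad\text{for almost every }\lambda\in\Delta.$$
2. *For every psh function $u\le-\alpha$ on $\Omega$, there are Gaussian regression models $\mathcal P_n$ with $d=2n$, $N=0$ and $\delta\le n^{-\alpha}$ such that*
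$$\lim_{n\to\infty}\frac{\log M_\lambda(\mathcal P_n)}{\log n}=u(\lambda)\quad\text{for every }\lambda\in\Delta.$$
*Moreover, $\log(\max_EM_\lambda)/\log n\to\max_Eu$ for every nonempty compact $E\subset\Delta$.*

Since $\delta$ is always bounded, the case $\alpha=0$ covers all sequences of models. Choosing $u=-\omega_E/2$ shows how far (4) can go.

**Corollary 1.** *For every region $E$ and every $\lambda^\circ\in\Delta\setminus E$, there are Gaussian regression models with*

$$\max_EM_\lambda=n^{-1/2+o(1)},\qquad M_{\lambda^\circ}=n^{-\omega_E(\lambda^\circ)/2+o(1)}.$$

*Hence (4) fails for every exponent smaller than $1/\omega_E(\lambda^\circ)$.*

In setting (3), an individual minimizer with risk $\varepsilon\to0$ forces risk at least $\varepsilon^{2+o(1)}$ somewhere in the middle half of the weights. The square is attained. Without identifiability, the individual problems can thus be polynomially harder than a whole region of trade-offs.

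### 4.3 Application to Example 2 and the role of unlabeled data

The models in Theorem 2 are built for the purpose. We now show that harmonic measure also governs a natural sparse model. Put

$$r=1/q-1/2,\qquad T=n+N.$$

**Theorem 3.** *Fix $q\in(0,1]$, a region $E$ and $\lambda\in\Delta$. Let $n\to\infty$ with $T\le n^{O(1)}$, $d\ge2T$ and $\log d=n^{o(1)}$. Then*

$$M_\lambda(\mathcal P_q(E))=n^{o(1)}\Big(n^{-rq/2}+(n+N)^{-r\,\omega_E(\lambda)}\Big).$$

The first term, $n^{-(2-q)/4}$, is the usual rate over an $\ell_q$-ball (Raskutti et al., 2011). Without unlabeled data, this rate extends from $E$ to exactly the set $\{\omega_E\ge q/2\}$. Elsewhere the exponent drops to $r\omega_E(\lambda)$. To restore the usual rate there, $N=n^{q/(2\omega_E(\lambda))+o(1)}$ unlabeled points are necessary and sufficient.

For example, take $q=1$ and $E$ as in (3). If $\kappa\le3$, every Pareto point has rate $n^{-1/4+o(1)}$ without unlabeled data. If $\kappa>3$, attaining that rate at the vertices requires polynomially more unlabeled than labeled points.

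To define the estimator, choose affinely independent $\lambda^1,\dots,\lambda^K\in E$ and write $z=\sum_i\pi_i(z)\lambda^i$. Since $g$ is linear,

$$\Sigma(z)\vartheta_z=\sum_i\pi_i(z)\Sigma(\lambda^i)\vartheta_{\lambda^i}.\tag{5}$$

Let $W\supset\Delta$ be open with compact closure in $\Omega$. For sufficiently large constants $C,C'\ge1$, put $\tau_m=C\sqrt{\log(d)/m}$ and $\varepsilon_n=C'\tau_n^{rq}$. Let $B_2$ and $B_\infty$ be the unit balls in $\mathbb C^d$.

**Definition 2 (Dantzig selector at complex weights).**

**Step 1: Labels.** From the first $\lfloor n/2\rfloor$ labeled pairs of each objective, form the empirical versions $\tilde\Sigma$ and $\tilde g$ of $\Sigma$ and $g$. For each $i$, choose $v^i$ with

$$\|v^i\|_q\le1,\qquad\|\tilde\Sigma(\lambda^i)v^i-\tilde g(\lambda^i)\|_\infty\le\tau_n.$$

**Step 2: Covariates.** Form $\hat\Sigma$ from all remaining covariates. Choose a parameter in $\mathcal P_q(E)$ whose Pareto map $\vartheta'$ satisfies

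$$\hat\Sigma(z)\vartheta'_z-\sum_i\pi_i(z)\hat\Sigma(\lambda^i)v^i\ \in\ \varepsilon_nB_2+\tau_TB_\infty\quad\text{for all }z\in W.\tag{6}$$

Output $\vartheta'_\lambda$. Choices are made measurably, and the output is $0$ if either step is infeasible.

This estimator approaches the exponent in Theorem 3 as $W$ grows. It uses all objectives even at a vertex, where the target is simply $\beta_k$. Using the other objectives is necessary.

**Proposition 1.** *In the setting of Theorem 3, suppose the $k$-th vertex is not in $E$. There is $c>0$ such that, for large $n$ and regardless of $N$, every estimator of $\beta_k$ based only on the data of objective $k$ has worst-case risk at least $n^{-rq/2+c}$.*

At a vertex, this covers direct regularization with any penalty fixed in advance. It also covers every two-stage estimator whose first stage treats the objectives separately. Both are therefore polynomially suboptimal there once $T\ge n^{q/(2\omega_E(\lambda))}$.

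## 5 RELATED WORK

The closest work is Wegel et al. (2025a), from which we take the setting, the risk $M_\lambda$ and the two-stage upper bound. Our reflection construction is related to the low-rank covariance perturbation in their Proposition 5. Wegel et al. (2025b) analyze pseudo-labeling for Bregman losses and prove a worst-case lower bound for the zero-one loss. Step 2 of our estimator also uses pseudo-labels. Later work treats diffusion models (Cheng et al., 2026) and learning new tasks from few samples (Wegel et al., 2026). To our knowledge, none of these works characterizes how the minimax risk can depend on the weights.

Complex analysis has given sharp exponents in other estimation problems, notably population recovery and estimating the unseen (Moitra and Saks, 2013; Polyanskiy and Wu, 2019). There it is applied to generating functions of a specific model, whereas we apply it to the risk of an arbitrary model. Fractional exponents are also familiar from stable extrapolation (Demanet and Townsend, 2019). Holomorphic extension of parametric linear systems is standard in numerical analysis (Cohen et al., 2011).

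Our converse combines the approximation of psh functions due to Demailly (1992) with the duality theorem of Martineau (1966). The upper bound in Theorem 3 combines the Dantzig selector and its block decomposition (Candès and Tao, 2007) with interpolation in the spirit of Stein (1956).

## 6 CONCLUSIONS & FUTURE WORK

For well-conditioned quadratic objectives, the possible profiles of rate exponents are, up to null sets, exactly the nonpositive psh functions on $\Omega$. This gives a lower bound without identifiability and shows that its exponent is optimal.

Our results keep $K$ and $\kappa$ fixed, and Theorems 2 and 3 do not resolve factors $n^{o(1)}$. We make no claim that Definition 2 can be computed efficiently. Finally, our extremal models couple the parameters of different objectives. It remains open which profiles occur when the parameter set is a product over objectives.

## A PRELIMINARIES FROM COMPLEX ANALYSIS AND STATISTICS

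We use the following known facts. For (A.1) and (A.5), see Klimek (1991). A star on a function denotes its upper semicontinuous regularization.

**(A.1)** If $f$ is holomorphic and vector-valued, $\log\|f\|_2$ is psh. Finite maxima and decreasing limits of psh functions are psh. So is $(\sup_iu_i)^*$ for a psh family that is locally uniformly bounded above.

**(A.2)** (Bedford and Taylor, 1982.) If psh functions $u_n$ on a domain in $\mathbb C^p$ are locally uniformly bounded above, then $(\limsup u_n)^*$ is psh and equals $\limsup u_n$ outside a pluripolar set. A pluripolar set meets $\mathbb R^p$ in a Lebesgue null set.

**(A.3)** (Ohsawa and Takegoshi, 1987.) Let $G$ be a bounded pseudoconvex domain. For every psh $\varphi$ on $G$ and every $\nu\in G$ with $\varphi(\nu)>-\infty$, there is a holomorphic $f$ on $G$ with $f(\nu)=e^{\varphi(\nu)}$ and $\int_G|f|^2e^{-2\varphi}\le C_G$.

**(A.4)** (Martineau, 1966; Andersson et al., 2004, Chapter 3.) Let $Q'\subset\mathbb C^p$ be compact and convex with $0\in Q'$, and let $G=\{z:1+z\cdot b\ne0\text{ for all }b\in Q'\}$. The Fantappiè transform is a topological isomorphism from the analytic functionals on $Q'$ onto the holomorphic functions on $G$. Thus every holomorphic $f$ on $G$ has the form

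$$f(z)=\Lambda_f\big(b\mapsto(1+z\cdot b)^{-1}\big)$$

for a linear functional $\Lambda_f$. For each open $U\supset Q'$, there are a compact $L\subset G$ and a constant $C$ such that $|\Lambda_f(h)|\le C\sup_L|f|\sup_U|h|$ for all such $f$ and all bounded holomorphic $h$ on $U$.

**(A.5)** Let $Q\subset\mathbb R^p$ be compact and convex with nonempty interior. For each $\eta>0$, there is a complex neighborhood $U$ of $Q$ such that $\sup_U|P|\le e^{\eta\deg P}\sup_Q|P|$ for all polynomials $P$. For each $D$, there are $\binom{D+p}{p}$ *Fekete points* $b^i\in Q$ and real polynomials $\ell_i$ of degree at most $D$ with $\sup_Q|\ell_i|\le1$, such that $P=\sum_iP(b^i)\ell_i$ whenever $\deg P\le D$.

**(A.6)** (Assouad.) Consider laws indexed by $\sigma\in\{\pm1\}^m$ for which $m$ fixed coordinates of the estimand equal $h\sigma$. If neighboring laws have Kullback–Leibler divergence at most $1/2$, the minimax $\ell_2$-risk is at least $|h|\sqrt m/4$. Indeed, by Pinsker's inequality each sign is missed with probability at least $1/4$ under the uniform prior, and $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt m$ on these coordinates.

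**(A.7)** (Wainwright, 2019, Chapters 2 and 6, with a union bound.) An average of $m$ i.i.d. products of centered Gaussians with bounded variances deviates from its mean by more than $s\le1$ with probability at most $2e^{-cms^2}$. For fixed $\eta>0$, the sample covariance of $m$ draws from $\mathcal N(0,\Sigma_k)$ satisfies $\|(\hat\Sigma_k-\Sigma_k)_{SS}\|_{\rm op}\le\eta$ for all $|S|\le c_\eta m/\log d$, with probability at least $1-2e^{-c_\eta m}$.

We also use a second description of $\Omega$. Let

$$Q=\{(a_k/a_K-1)_{k<K}:a\in[1,\kappa]^K\}\subset\mathbb R^{K-1}.$$

This is a translated slice of a convex cone, and it is compact and convex with $0$ in its interior. If $b\in Q$ corresponds to $a$, then $z\cdot a=a_K(1+z\cdot b)$, where $z\cdot b$ uses the first $K-1$ coordinates. Hence

$$\Omega=\{z:1+z\cdot b\neq0\text{ for all }b\in Q\}.\tag{7}$$

In particular, $\Omega$ is star-shaped about $0$, and so connected.

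## B DEFERRED PROOFS

### B.1 Proof of Theorem 1

The proof rests on the observation that minimax risk is a seminorm of the estimand. We use the following form of the two-constants theorem, which we prove after the main argument.

**Lemma 1.** *For a region $E$, the function $-\omega_E$ is psh, $\omega_E=1$ on $E$, and $0<\omega_E<1$ on $\Delta\setminus E$. For $\lambda\in\Delta$ and $0<t<\omega_E(\lambda)$, there is an open $W\supset\Delta$ with compact closure in $\Omega$ such that*

$$F(\lambda)\le(\sup\nolimits_EF)^t(\sup\nolimits_WF)^{1-t}$$

*for every bounded $F\ge0$ with $\log F$ psh on $W$.*

**Plurisubharmonicity.** For $\Phi$ in the Banach space $\ell^\infty(\mathcal P;\mathbb C^d)$, let $M(\Phi)$ be the minimax risk of estimating $\Phi$. Adding and rescaling estimators shows that $M$ is a complex seminorm. The zero estimator gives $M(\Phi)\le\|\Phi\|$.

By (2), the Neumann series for $\Sigma(z)^{-1}$ about any point of $\Omega$ converges locally, uniformly in $\theta$. So $z\mapsto\vartheta_z$ is holomorphic with values in this Banach space, and $M_z$ is continuous. By Hahn–Banach, $M_z=\sup_\Lambda|\Lambda(\vartheta_z)|$, where $\Lambda$ ranges over linear functionals with $|\Lambda|\le M$. Each $\Lambda(\vartheta_z)$ is holomorphic, so $\log M_z$ is psh by (A.1).

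**Upper bound.** Projecting parameter estimates onto $\Theta_d$ at most doubles their errors. The Pareto map $\hat\vartheta$ of the projected estimates satisfies

$$\hat\vartheta_z-\vartheta_z=\hat\Sigma(z)^{-1}\sum_kz_k\big[\hat\Sigma_k(\hat\beta_k-\beta_k)+(\hat\Sigma_k-\Sigma_k)(\beta_k-\vartheta_z)\big].$$

Together with (2), this gives $M_z\le C_L\delta$. We take $C_L\ge1$.

**Part 1.** Lemma 1 gives $M_{\lambda^\circ}\le(\max_EM)^t(C\delta)^{1-t}$, which rearranges to (4).

**Part 2.** We restrict to a line, as in Brudnyi and Ganzburg (1973). Let $\lambda^\circ$ maximize $M$ on $\Delta$. Suppose $Z=\{\lambda\in\Delta:M_\lambda\le e^{-H}\delta\}$, with $H>0$, has relative volume at least $\eta$. In polar coordinates about $\lambda^\circ$, the normalized radial density is $(K-1)s^{K-2}\le K$. So for some $\lambda'\in\Delta$, the compact set

$$J=\{s\in[0,1]:z(s)\in Z\},\qquad z(s)=\lambda^\circ+s(\lambda'-\lambda^\circ),$$

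has length $|J|\ge\eta/K$.

Let $U\subset\mathbb C$ be the open $1/(2\kappa)$-neighborhood of $[0,1]$. Then $z(U)\subset L:=\{\mu\ge1/2,\ \|z\|_1\le2\}$. The subharmonic function $v(s)=\log(M_{z(s)}/(C_L\delta))$ is at most $0$ on $U$ and at most $-H$ on $J$.

Let $G_U$ be the Green function of $U$, and put $p(s)=|J|^{-1}\int_JG_U(s,s')\,ds'$. This function is harmonic off $J$ and vanishes on $\partial U$. It satisfies $p(0)\ge\inf_{[0,1]}G_U(0,\cdot)=:c>0$. Since $G_U(s,s')\le\log(3/|s-s'|)$, also $p\le\log(6e/|J|)$. The maximum principle gives $v\le-Hp/\sup p$, and so

$$\log(\rho/C_L)\le v(0)\le-\frac{cH}{\log(6eK/\eta)}.$$

This is impossible for $H=C\log(e/\rho)\log(1/\eta)$ with $C$ large. ∎

*Proof of Lemma 1.* Exhaust $\Omega$ by increasing open sets $W_j\supset\Delta$ with compact closures. Let $u_j$ be the regularized supremum of all psh $u\le0$ on $W_j$ with $u\le-1$ on $E$. Then $u_j$ is psh and $-1\le u_j\le0$.

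We claim that $u_j=-1$ on $E$. Given a point of $E$, choose real affine coordinates in which it is the origin, $[0,1/2]^{K-1}\subset E$, and the unit polydisc lies in $W_j$. Let $h$ be the harmonic measure of $[0,1/2]$ in the unit disc, which is continuous and equals $1$ on that segment. The maximum principle, applied one variable at a time, bounds every competitor by $-\prod_ih(z_i)$. This bound is continuous and equals $-1$ at the origin, proving the claim.

The $u_j$ decrease to a psh function that is admissible in Definition 1 and dominates every admissible function. The limit is therefore $-\omega_E$, and it is negative by the maximum principle. Choose $j$ with $u_j(\lambda)\le-t$ and put $W=W_j$. If $0<A:=\sup_EF<B:=\sup_WF$, then $\log(F/B)/\log(B/A)\le u_j$, which gives the inequality. The case $A=B$ is trivial, and for $A=0$ we replace $A$ by arbitrarily small positive numbers.

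Finally, let $\lambda\notin E$. By separation, some $a\in[1,\kappa]^K$ has $\lambda\cdot a<A':=\min_{\nu\in E}\nu\cdot a$. On $\Omega$ we have $z\cdot a\notin(-\infty,0]$, since otherwise $z$ would annihilate a convex combination of $a$ and $(1,\dots,1)$. So $-\operatorname{Re}\sqrt{z\cdot a/A'}$ is admissible, and it exceeds $-1$ at $\lambda$. ∎

### B.2 Proof of Theorem 2

Part 1 follows by applying (A.2) to $\log M_z(\mathcal P_n)/\log n$. By Theorem 1, these functions are psh and at most $-\alpha+o(1)$ on compact sets.

For part 2, we first realize the profile by linear functionals of a known Pareto map. We then hide their values along an unknown direction. The two lemmas below are proved after the main argument. Write

$$u^\epsilon(\lambda)=\sup\{u(z):z\in\Omega,\ \|z-\lambda\|_2\le\epsilon\}.$$

**Lemma 2.** *Let $u$ be psh on $\Omega$ with $-H\le u\le0$, and let $\epsilon\in(0,1]$. For all large $T$, there are $d_0\le(\log T)^K$, a parameter $\theta^0\in\Theta_{d_0}$ with diagonal covariances and Pareto map $c_\lambda$, and vectors $x^\nu\in\mathbb R^{d_0}$ such that, for all $\lambda,\nu\in\Delta$,*

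$$\|c_\lambda\|_2,\ \|x^\nu\|_2\le T^{-\epsilon},\qquad\langle x^\nu,c_\nu\rangle\ge T^{u(\nu)-4\epsilon},\qquad|\langle x^\nu,c_\lambda\rangle|\le T^{u^\epsilon(\lambda)-\epsilon}.$$

Embed $\theta^0$ in dimension $d\ge d_0+m$ by padding vectors with zeros and covariances with the identity. For $x\in\mathbb R^{d_0}$ with $\|x\|_2\le1/2$ and $\sigma\in\{\pm1\}^m$, define

$$h=\sqrt{(1-\|x\|_2^2)/m},\quad y=(x,h\sigma,0),\quad O=I-2yy^\top,\quad\theta^{x,\sigma}=(O\beta_k^0,O\Sigma_k^0O)_{k}.$$

Since $O$ is a reflection, $\theta^{x,\sigma}\in\Theta_d$, and its Pareto map is

$$\vartheta_\lambda=Oc_\lambda=c_\lambda-2\langle x,c_\lambda\rangle y.\tag{8}$$

**Lemma 3.** *The parameters of $\theta^{x,\sigma}$ are within $C\|x\|_2$ of those of $\theta^0$. If $n+N\le m$ and $\|x\|_2$ is below a small constant, every Gaussian regression model containing $\{\theta^{x,\sigma}\}_\sigma$ has $M_\lambda\ge|\langle x,c_\lambda\rangle|/3$.*

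Apply Lemma 2 to $v=\max(u+\alpha,-H)$ with $T=m=n$. Let $\mathcal P_n$ consist of all $\theta^{x,\sigma}$ with $x=n^{-\alpha}x^\nu$, $\nu\in\Delta$. For large $n$, the constant estimator $\theta^0$ gives $\delta\le n^{-\alpha}$. By (8), the constant estimator $c_\lambda$ has error $2|\langle x,c_\lambda\rangle|$. Combining this with Lemma 3 for $\nu=\lambda$ yields, for large $n$ and all $\lambda\in\Delta$,

$$u(\lambda)-5\epsilon\ \le\ \frac{\log M_\lambda}{\log n}\ \le\ \max\{u^\epsilon(\lambda),-H-\alpha\}.$$

Let $\epsilon\to0$ and $H\to\infty$ sufficiently slowly with $n$. For compact $E$, including singletons, upper semicontinuity gives $\sup_Eu^\epsilon\to\max_Eu$. This proves part 2. ∎

*Proof of Lemma 2.* Constants here may depend on $H$ and $\epsilon$, but not on $T$, $\lambda$ or $\nu$.

*Polynomial approximation.* For $\lambda\in\Delta$ and $b\in Q$, we have $1+\lambda\cdot b\in[1/\kappa,\kappa]$. So $|1-(1+\lambda\cdot b)/\kappa|\le1-1/(2\kappa^2)$ on a fixed complex neighborhood $U$ of $Q$. Truncating the geometric series gives real polynomials $P_\lambda$ of degree at most $D=\lceil C_1\log T\rceil$ with

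$$\sup_{b\in U}|P_\lambda(b)-(1+\lambda\cdot b)^{-1}|\le T^{-H-1}.\tag{9}$$

Shrink $U$ so that (A.5) holds with $\eta=\epsilon/(4C_1)$. Take Fekete points $b^1,\dots,b^{d_0}$ of $Q$ for degree $D$. Then $d_0\le(\log T)^K$ for large $T$, and $\sup_U|\ell_i|\le CT^{\epsilon/4}$.

*Holomorphic functions of the required size.* Choose a compact convex $Q'\subset U$ that contains a complex neighborhood of $Q$, and define $G$ as in (A.4). By the choice of $U$ and by (7), $\Delta\subset G\subset\Omega$. The set $G$ is star-shaped, and it is bounded because $Q'$ contains a ball about $0$. It is pseudoconvex because each boundary point is a pole of some $(1+z\cdot b)^{-1}$ with $b\in Q'$.

Apply (A.3) with $\varphi=u\log T$. We obtain $f_\nu$ with $f_\nu(\nu)=T^{u(\nu)}$ and $\int_G|f_\nu|^2T^{-2u}\le C$. The submean inequality gives $|f_\nu|\le C$ on the compact set $L$ of (A.4), and $|f_\nu(\lambda)|\le CT^{u^\epsilon(\lambda)}$ on $\Delta$.

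*Discretization.* Put $w_i^\nu=\operatorname{Re}\Lambda_{f_\nu}(\ell_i)$. By (A.4), $|w_i^\nu|\le CT^{\epsilon/4}$. By (A.5), $\operatorname{Re}\Lambda_{f_\nu}(P_\lambda)=\sum_iw_i^\nu P_\lambda(b^i)$. Using (9) on both sides gives

$$\Big|\operatorname{Re}f_\nu(\lambda)-\sum_i\frac{w^\nu_i}{1+\lambda\cdot b^i}\Big|\le Cd_0T^{\epsilon/4-H-1}\le\tfrac12T^{-H}.\tag{10}$$

*The objectives.* Choose $a^i\in[1,\kappa]^K$ corresponding to $b^i$, and let $\gamma=T^{-\epsilon}/(\kappa\sqrt{d_0})$. Set

$$\Sigma_k^0=\operatorname{diag}(a_k^i)_i,\qquad\beta_k^0=\gamma\,(a_K^i/a_k^i)_i,\qquad x^\nu=T^{-2\epsilon}w^\nu.$$

Then $c_{\lambda,i}=\gamma/(1+\lambda\cdot b^i)$, and $\beta^0_k$, $c_\lambda$ and $x^\nu$ have norm at most $T^{-\epsilon}$ for large $T$. Moreover, $\langle x^\nu,c_\lambda\rangle$ equals $\gamma T^{-2\epsilon}$ times the sum in (10). Since $u\ge-H$, the remaining two bounds follow from those on $f_\nu$. ∎

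*Proof of Lemma 3.* The matrix $\Psi_k=\Sigma_k^0-I$ is supported on the first block. Therefore

$$O\beta_k^0=\beta_k^0-2\langle x,\beta_k^0\rangle y,$$
$$O\Sigma_k^0O=\Sigma_k^0-2y(\Psi_kx)^\top-2(\Psi_kx)y^\top+4\langle x,\Psi_kx\rangle yy^\top.$$

This gives the first claim. Flipping one sign moves $y$ by $2h$. It thus moves $\beta_k$ in Euclidean norm, and $\Sigma_k$ in Frobenius norm, by at most $Ch\|x\|_2$.

On $\Theta_d$, the divergence of one observation is at most $C(\|\Sigma_k-\Sigma_k'\|_F^2+\|\beta_k-\beta_k'\|_2^2)$. Neighboring laws therefore have divergence at most $C(n+N)\|x\|_2^2/m\le1/2$. By (8) and (A.6),

$$M_\lambda\ge|\langle x,c_\lambda\rangle|\,h\sqrt m/2\ge|\langle x,c_\lambda\rangle|/3.\qquad∎$$

### B.3 Proof of Theorem 3

The lower bound reuses the construction above. The upper bound splits the error into sparsity scales and applies Lemma 1 to each scale. Write $\omega=\omega_E(\lambda)$, and note that $rq=1-q/2$.

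**Lower bound.** For the first term, take $\Sigma_k=I$ and $\beta_k=cn^{-1/2}(\sigma,0)$ for all $k$, where $\sigma\in\{\pm1\}^m$ and $m=\lfloor n^{q/2}\rfloor$. For small $c$, these parameters belong to $\mathcal P_q(E)$, and neighbors have divergence $2Kc^2\le1/2$. By (A.6), $M_\lambda\ge c'n^{-rq/2}$.

For the second term, apply Lemma 2 to $u=-r\omega_E$. Put $\epsilon'=r+\sup_Eu^\epsilon\ge0$, which tends to $0$ with $\epsilon$. Take $m=T$ and $x=T^{-\epsilon'}x^\lambda$. For $\nu\in E$ we have $|\langle x,c_\nu\rangle|\le T^{-r-\epsilon}$ and $\|Oc_\nu\|_2\le T^{-\epsilon}$. By (8), for large $T$,

$$\|\vartheta_\nu\|_q^q\le d_0T^{-\epsilon q}+T\,(2T^{-r-\epsilon-1/2})^q=(d_0+2^q)T^{-\epsilon q}\le1.\tag{11}$$

So all $\theta^{x,\sigma}$ belong to the model, and Lemma 3 gives $M_\lambda\ge T^{-r\omega-4\epsilon-\epsilon'}/3$. Since $\epsilon$ is arbitrary and $T\le n^{O(1)}$, the lower bound follows.

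**Upper bound.** We need two lemmas, proved after the main argument.

**Lemma 4.** *Let $\Gamma\in\mathbb C^{d\times d}$ satisfy $\|\Gamma_{SS}\|_{\rm op},\|\Gamma_{SS}^{-1}\|_{\rm op}\le C_0$ for all $|S|\le2m$. Suppose $|e_j|\le w_j$ for all $j$, and let $S$ index the $m$ largest entries of $w$. Then $e^S=\Gamma_{SS}^{-1}(\Gamma e)_S$, padded with zeros, satisfies*

$$\|e-e^S\|_2\le(1+C_0^2)\|w\|_q\,m^{-r}.$$

**Lemma 5.** *Every Pareto map in $\mathcal P_q(E)$ satisfies $\sum_j\max_{\nu\in E}|\vartheta_{\nu,j}|^q\le C(\log d)^{K-1}$.*

Fix $0<t<\omega$ and take $W$ from Lemma 1. Let $m_*$ be the largest power of two below $cT/\log d$, for a small constant $c$. All events used below hold with probability $1-O(1/d)$. The estimator has bounded error, so their complements contribute $O(1/d)$ to the risk, which is negligible.

By (2) and (A.7), the hypothesis of Lemma 4 holds for $\hat\Sigma(z)$, uniformly over $z\in W$ and $m\le m_*$. It also holds for $\tilde\Sigma(\lambda^i)$ with $m\le cn/\log d$.

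*Accuracy of Step 1.* By (A.7), $\vartheta_{\lambda^i}$ is feasible. Thus $e=v^i-\vartheta_{\lambda^i}$ satisfies $\|e\|_q^q\le2$ and $\|\tilde\Sigma(\lambda^i)e\|_\infty\le2\tau_n$. Lemma 4 with $w=|e|$ and $m=\lceil\tau_n^{-q}\rceil$ gives

$$\|v^i-\vartheta_{\lambda^i}\|_2\le C(\sqrt m\,\tau_n+m^{-r})\le C\tau_n^{rq}.$$

*Feasibility of Step 2.* By (5), the expression in (6) at the true parameter equals

$$\sum_i\pi_i(z)\Sigma(\lambda^i)(\vartheta_{\lambda^i}-v^i)+\Big[(\hat\Sigma-\Sigma)(z)\vartheta_z-\sum_i\pi_i(z)(\hat\Sigma-\Sigma)(\lambda^i)v^i\Big].$$

The first sum lies in $\varepsilon_nB_2$. The $v^i$ have Euclidean norm at most one and are independent of $\hat\Sigma$. So (A.7) bounds the bracket in $\ell_\infty$ by $\tau_T/2$ on a $d^{-2}$-net of $W$, which has $d^{O(1)}$ points.

The map $z\mapsto\vartheta_z$ is Lipschitz on $W$ by (2), and entrywise concentration gives $\|\hat\Sigma_k-\Sigma_k\|_{\rm op}\le d$. Passing from the net to $W$ therefore costs $O(1/d)\le\tau_T/2$. Hence the true parameter is feasible.

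*Interpolation.* Write $\tau=\tau_T$, and let $\lesssim$ hide constants and powers of $\log d$. The error $e(z)=\vartheta_z'-\vartheta_z$ is holomorphic and bounded by a constant on $W$. By feasibility,

$$\hat\Sigma(z)e(z)\in2\varepsilon_nB_2+2\tau B_\infty\qquad(z\in W).$$

Put $w_j=\max_E|e_j|$, so that $\|w\|_q\lesssim1$ by Lemma 5. For each power of two $m\le m_*$, let $S_m$ index the $m$ largest entries of $w$, and define

$$e^m(z)=\big(\hat\Sigma(z)_{S_mS_m}\big)^{-1}\big(\hat\Sigma(z)e(z)\big)_{S_m}.$$

Since $S_m$ does not depend on $z$, this function is holomorphic on $W$. Feasibility and Lemma 4 give, respectively,

$$\sup_W\|e^m\|_2\lesssim\varepsilon_n+\sqrt m\,\tau,\qquad\sup_E\|e-e^m\|_2\lesssim m^{-r}.\tag{12}$$

We have $\varepsilon_n\ge\tau^{rq}$, and so $(\varepsilon_n/\tau)^2\ge\tau^{-q}\ge1$. Let $m_0$ be the largest power of two not exceeding $\min\{m_*,(\varepsilon_n/\tau)^2\}$. Summing over powers of two, decompose

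$$e=e^{m_0}+\sum_{m_0\le m<m_*}(e^{2m}-e^m)+(e-e^{m_*}).$$

We bound each term at $\lambda$.

- The first term is $\lesssim\varepsilon_n$ by (12).
- The last term is $\lesssim1$ on $W$ and $\lesssim T^{-r}$ on $E$. By Lemma 1, it is $\lesssim T^{-rt}$ at $\lambda$.
- Middle terms occur only if $m_0<m_*$, in which case $2m_0>(\varepsilon_n/\tau)^2$. By (12) and Lemma 1, the term indexed by $m$ is $\lesssim m^{-rt}(\sqrt m\,\tau)^{1-t}$. This is a power of $m$, so it suffices to check the endpoints. At $m_*$ it is $\lesssim T^{-rt}$. At $m_0$ it is $\lesssim\varepsilon_n$, because $\sqrt{m_0}\,\tau\le\varepsilon_n$ and $m_0^{-r}\lesssim\tau^{rq}\le\varepsilon_n$.

There are $O(\log T)$ terms, so the risk is $\lesssim n^{-rq/2}+T^{-rt}$. Since $t<\omega$ was arbitrary, the theorem follows. ∎

*Proof of Lemma 4.* Split the coordinates into blocks $S_0=S,S_1,\dots$ of size $m$, in decreasing order of $w$; the last block may be smaller. For $i\ge1$, we have $\|e_{S_i}\|_2\le m^{-r}\|w_{S_{i-1}}\|_q$. Since $q\le1$, these bounds sum to at most $m^{-r}\|w\|_q$. The claim follows from

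$$e^S-e_S=\Gamma_{SS}^{-1}\sum_{i\ge1}\Gamma_{SS_i}e_{S_i}.\qquad∎$$

*Proof of Lemma 5.* On $\Delta$, we have $\vartheta_\nu=\kappa^{-1}\sum_{i\ge0}(I-\Sigma(\nu)/\kappa)^ig(\nu)$. Truncation gives a polynomial in $\nu$ of degree $O(\log d)$ with Euclidean error at most $d^{-1/q}$. Let $\nu^1,\dots,\nu^J$ be Fekete points of $E$ for that degree, so $J\le C(\log d)^{K-1}$. By (A.5),

$$\max_{\nu\in E}|\vartheta_{\nu,j}|\le\sum_i|\vartheta_{\nu^i,j}|+(J+1)d^{-1/q}.$$

Raising this to the power $q\le1$ and summing over $j$ gives at most $2J+1$. ∎

### B.4 Proof of Proposition 1

We modify the lower-bound construction so that the covariates of objective $k$ carry no information.

Let $\lambda$ be the $k$-th vertex, and let $\omega'$ be $\omega_E(\lambda)$ computed with $\sqrt\kappa$ in place of $\kappa$. By Lemma 1, $\omega'<1$. Repeat the construction leading to (11) with $\sqrt\kappa$, replacing $T$ by $m=\lfloor n^{1/(1+2r\omega')}\rfloor$. Shrink $x$, if necessary, so that

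$$\phi:=\langle x,c_\lambda\rangle=m^{-r\omega'-4\epsilon-\epsilon'}.$$

Before reflecting, replace each diagonal matrix $\Sigma_l^0$ by $\sqrt\kappa\,\Sigma_l^0(\Sigma_k^0)^{-1}$, and pad with $\sqrt\kappa I$ instead of $I$. All spectra then lie in $[1,\kappa]$, and the Pareto map is unchanged. So (8) and (11) still hold, and the parameters belong to $\mathcal P_q(E)$.

Objective $k$ now has covariance $\sqrt\kappa I$ for every $\sigma$, and $\beta_k=c_\lambda-2\phi y$. For its data, neighboring laws have divergence at most $8\sqrt\kappa\,n\phi^2/m\to0$, regardless of $N$. By (A.6), the risk is at least $\phi/3$. As $\epsilon\to0$, the corresponding rate exponent tends to

$$\frac{r\omega'}{1+2r\omega'}<\frac r{1+2r}=\frac{rq}2.$$

A sufficiently small $\epsilon$ proves the claim. ∎
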